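# On Collecting Vertex Profits with Bounded-Degree Trees: Rounding Subcycle Elimination Points and an Additive-One Algorithm for the Minimum-Degree k-Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution of the subcycle elimination relaxation of a cycle problem visits its vertices fractionally, and its standard decomposition into trees gives no control of their degrees. We show that, when edge lengths are ignored, one extra unit of degree is enough. Given an undirected graph with nonnegative vertex profits and integer degree bounds $b_v\ge 1$, we compute in strongly polynomial time a subtree with degrees at most $b_v+1$ whose profit is at least that of every subtree obeying the bounds. Hence the Minimum-Degree $k$-Tree problem and its Steiner version can be solved to within one of the optimal degree. This is best possible unless P = NP. The earlier polynomial-time ratios that we know of for general graphs grow polynomially with $k$.

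For every point $(y,x)$ of the subcycle closure polytope with a depot, we also obtain a random tree of maximum degree three in the support graph that visits each vertex $v$ with probability at least $y_v$. Finally, when the tree must meet each of $q\ge2$ groups of vertices, we give a randomized polynomial-time algorithm for general undirected graphs that exceeds the degree bounds by a factor $O(\log n\log q)$.

## 1 Introduction

The subtour relaxation of the Travelling Salesperson Problem (TSP) is closely tied to spanning trees of small degree. The support graph of a feasible point need not be Hamiltonian, but it always has a spanning tree of maximum degree three. More generally, Fürer and Raghavachari (1994) connect any prescribed set of vertices by a tree whose maximum degree is within one of the optimum. Goemans (2006) and Singh and Lau (2015) incorporated edge costs in the spanning case. Costs with a prescribed subset of vertices are treated by Lau and Singh (2013) and, for closed walks, by Lee et al. (2026).

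In a cycle problem, the visited vertices are part of the decision. Kobeaga, Merino and Lozano (2021) studied the relaxation of these problems by Subcycle Elimination Constraints (SECs), and extended to it the shrinking rules and separation algorithms of the TSP. Their work shows how fractional vertex values obstruct TSP arguments. A cut has to be compared with the largest vertex value behind it, so a global minimum cut no longer decides feasibility.

We ask whether the connection with trees of small degree also extends to cycle problems. A point of the relaxation with a depot can be decomposed into trees that visit every vertex sufficiently often (Bang-Jensen et al., 1995; Post and Swamy, 2015), but that theorem does not bound the maximum degrees of the trees.

The same difficulty is known in network design. The Minimum-Degree Steiner $k$-Tree problem asks for a tree of least maximum degree that contains at least $k$ vertices of a given terminal set. When all vertices are terminals, it is the Minimum-Degree $k$-Tree problem. For the latter, Khandekar et al. (2013) obtained the ratio $O(\sqrt{k\log k/B^*})$, where $B^*$ is the optimal degree. Kortsarz and Nutov (2019) reduced the Steiner version, at the loss of a factor $O(\log k)$, to the Minimum-Degree Group Steiner Tree problem. They gave the ratio $O(\log^3 n)$ for the group problem on graphs of bounded treewidth, which Dinitz et al. (2024) improved to $O(\log^2 n)$. In general graphs, the polylogarithmic ratios that we know of need quasi-polynomial time (Guo et al., 2022).

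We prove three results, all for undirected graphs without edge lengths. First, for arbitrary nonnegative vertex profits, the optimal profit can be collected while exceeding each degree bound by at most one (Theorem 4.2). This gives degree $B^*+1$ for both $k$-tree problems (Corollary 4.3). Second, every point of the SEC relaxation with a depot can be rounded to trees of maximum degree three with no loss in its vertex values (Theorem 5.2). Third, the group problem has a randomized polynomial-time ratio $O(\log n\log q)$ in general graphs (Theorem 6.2).

The separation algorithm of Kobeaga et al. evaluates one SEC on each descendant set of a rooted Gomory-Hu tree. We use SECs of the same form on the descendant sets of a depth-first search tree, and discard all the others. The extra unit of degree lets every vertex reach its parent in this tree. What remains can be solved exactly by network flows. Covering a depth-first search tree by back edges goes back to Khuller and Vishkin (1994), and free arcs directed towards the root appear in Khuller and Thurimella (1993).

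Section 2 defines the polytopes and trees. Section 3 introduces the depth-first relaxation, and Section 4 optimizes profits over it. Section 5 rounds the subcycle closure polytope, and Section 6 treats groups. Appendix A contains the pseudocode of the main algorithm.

## 2 The Subcycle Closure Polytope and Bounded-Degree Trees

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ vertices and $m$ edges. A disconnected input can be handled one component at a time. For $Q\subset V$, let $\delta(Q)$ and $E(Q)$ be the sets of edges with exactly one end and with both ends in $Q$. For a vector $a$ and a set $S$ of its indices, we write $a(S)=\sum_{i\in S}a_i$. We also write $t^+=\max\{t,0\}$.

Following Kobeaga et al. (2021), the assignment polytope $P_A^G$ consists of the vectors $(y,x)\in[0,1]^V\times\mathbb R_+^E$ such that

$$x(\delta(v))=2y_v,\qquad x_e\le y_v\qquad (v\in V,\ e\in\delta(v)).$$

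The subcycle closure polytope $P^G_{SEC}$ consists of the points of $P^G_A$ that also satisfy the SECs

$$x(\delta(Q))\ge 2y_v+2y_w-2\qquad (v\in Q,\ w\notin Q,\ 3\le|Q|\le n-3).$$

The support graph $\bar G$ is formed by the vertices and edges of positive value. A vertex $d$ with $y_d=1$ is called a depot.

**Lemma 2.1.** *If $(y,x)\in P^G_{SEC}$ and $y_d=1$, then*

$$x(\delta(Q))\ge 2y_v\qquad(v\in Q\subset V-d).\tag{1}$$

*When $|Q|\le2$ or $|V-Q|\le2$, this inequality holds for every point of $P^G_A$ with $y_d=1$.*

*Proof.* In $P_A^G$ we have $x(\delta(a))=2y_a$ and $x(\delta(\{a,u\}))=2y_a+2y_u-2x_{[a,u]}\ge2y_a$, where a missing edge has value zero. Take $a=v$ if $|Q|\le2$, and $a=d$ if $|V-Q|\le 2$. For the other sets, (1) is the SEC with $w=d$. ∎

A tree of $G$ need not be spanning and may be a single vertex. Given integers $1\le b_v\le n$, a *$b$-tree* is a tree $T$ with $\deg_T(v)\le b_v$ for all $v\in V(T)$. A *$(b+1)$-tree* obeys the bounds $b_v+1$. For $p\in\mathbb R^V_+$, the profit of $T$ is $p(V(T))$. In algorithmic statements, $p$ is rational.

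We use three standard facts about flows (Ahuja et al., 1993). A minimum-cost flow problem with integer supplies and capacities has an integer optimal solution whenever it has an optimal solution. Such a solution can be found in strongly polynomial time (Orlin, 1993). Feasibility with integer lower bounds is decided by one maximum flow computation, which returns an integer flow when there is a feasible one.

## 3 A Depth-First Relaxation of Bounded-Degree Trees

In this section we construct a family of vertex sets that lies between those of the $b$-trees and those of the $(b+1)$-trees. We then describe it by flows.

Fix a depth-first search tree of $G$ rooted at a vertex $d$. Let $\pi(v)$ be the parent of $v\neq d$, and let $D_v$ be the set of descendants of $v$. Every vertex counts as its own ancestor and descendant. The property of depth-first search that we need is that one end of every edge of $G$ is an ancestor of the other.

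Direct every edge of $G$, including the tree edges, from ancestor to descendant, and add a loop $(u,u)$ at every vertex. We call these arcs *links* and denote their set by $L$. Let $L^+(u)$ be the set of links with tail $u$. Let $L^-(w)$ be the set of links with head in $D_w$ and tail outside $D_w$. The links in $L^-(w)$ correspond to the edges in $\delta(D_w)$, and **their tails are proper ancestors of $w$**. For $z\in\mathbb R_+^L$, put

$$c_z(w)=z(L^-(w)).$$

Loops do not contribute to $c_z$.

**Definition 3.1.** Let $\beta\in\mathbb Z_+^V$. An *assignment on $D_v$* is a vector $z\in\mathbb R_+^L$ with $z(L^+(u))=\beta_u$ for $u\in D_v$, and $z(L^+(u))=0$ for $u\notin D_v$. For an integer assignment, the sets of *uncovered* and *reached* vertices are

$$U(z)=\{w\in D_v-v: c_z(w)=0\},\qquad R(z)=D_v-\bigcup_{w\in U(z)}D_w .$$

Assignments always exist, because of the loops. The set $R(z)$ contains $v$ and is closed under taking ancestors inside $D_v$.

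**Lemma 3.2.** *Let $T$ be a tree with $v\in V(T)\subset D_v$. Suppose that every $u\in V(T)$ has out-degree at most $\beta_u$ when $T$ is directed away from $v$. Then some integer assignment $z$ on $D_v$ satisfies $V(T)\subset R(z)$.*

*Proof.* Give value one to the arcs of $T$ that are links, and complete this vector to an assignment using loops. Suppose that $w\in D_v-v$ and that $D_w$ meets $V(T)$. A directed path of $T$ from $v$ into $D_w$ has an arc $(a,a')$ with $a\notin D_w$ and $a'\in D_w$. The vertex $a$ is not a descendant of $a'$, so it is an ancestor of $a'$. Hence $(a,a')\in L^-(w)$ and $w\notin U(z)$. Therefore no set $D_w$ with $w\in U(z)$ meets $V(T)$. ∎

The converse costs one unit of out-degree.

**Lemma 3.3.** *Given an integer assignment $z$ on $D_v$, one can find in $O(m)$ time a tree $T$ such that $R(z)\subset V(T)$, $\deg_T(v)\le\beta_v$, and $\deg_T(u)\le\beta_u+2$ for $u\ne v$.*

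*Proof.* Form a digraph on $D_v$ from the links of positive value other than loops, together with the arcs $(u,\pi(u))$ for $u\in D_v-v$. The out-degree of $v$ is at most $\beta_v$, and that of any other vertex $u$ is at most $\beta_u+1$.

We show by induction on depth that every $w\in R(z)$ can be reached from $v$ in this digraph. If $w\neq v$, some link $(a,a')\in L^-(w)$ has positive value. Its tail $a$ is a proper ancestor of $w$ inside $D_v$. So $a\in R(z)$, and $a$ can be reached. From $a$ we go to $a'\in D_w$, and then climb to $w$ along parent arcs.

Let $T$ be the undirected tree underlying a search arborescence of the digraph from $v$. In the arborescence, $v$ has no entering arc and every other vertex has exactly one. This gives the degree bounds. ∎

Consequently, with

$$\beta_v=b_v,\qquad \beta_u=b_u-1\quad(u\in D_v-v),\tag{2}$$

every $b$-tree in $D_v$ through $v$ lies in a reached set, and every reached set lies in a $(b+1)$-tree.

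A link may enter many nested sets $D_w$, so choosing an assignment resembles a covering problem. However, every link with tail in $D_w$ also has its head in $D_w$, and these links have fixed total value $\beta(D_w)$. Thus every assignment on $D_v$ satisfies

$$z(\{\text{links with head in }D_w\})=\beta(D_w)+c_z(w)\qquad(w\in D_v-v).\tag{3}$$

It is therefore enough to count heads, which a flow can do.

**Lemma 3.4.** *Let $v\in V$.*

*(i) For $S\subset D_v-v$, if some assignment on $D_v$ has $c_z(w)\ge1$ for all $w\in S$, then some integer assignment does. One maximum flow computation finds it or shows that there is none.*

*(ii) For any numbers $a_w\ge0$, the minimum of $\sum_{w\in D_v-v}a_w(1-c_z(w))^+$ over all assignments on $D_v$ is attained by an integer assignment. One minimum-cost flow computation finds it.*

*In both cases the network has $O(n)$ nodes and $O(m)$ arcs.*

*Proof.* Create two nodes $u'$ and $u$ for every $u\in D_v$. The node $u'$ has supply $\beta_u$, and the node $v$ has demand $\beta(D_v)$. Add an arc $(u',w)$ for each link $(u,w)$ with $u\in D_v$, and an arc $(w,\pi(w))$ for each $w\in D_v-v$. No arc has an upper bound, and the network is acyclic.

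The values on the arcs $(u',w)$ give a one-to-one correspondence between feasible flows and assignments. By flow conservation and (3), the arc $(w,\pi(w))$ carries $\beta(D_w)+c_z(w)$.

For (i), impose the lower bound $\beta(D_w)+1$ on this arc for each $w\in S$.

For (ii), replace the arc by two parallel arcs. One has capacity $\beta(D_w)+1$ and cost $-a_w$. The other has unlimited capacity and cost zero. The least cost of sending $\beta(D_w)+c_z(w)$ units across the pair is

$$-a_w\big(\beta(D_w)+1\big)+a_w\big(1-c_z(w)\big)^+,$$

and the first term is constant. Both statements now follow from the integrality of flows. ∎

This already settles the case in which the vertices to visit are prescribed.

**Theorem 3.5.** *Given a nonempty set $K\subset V$, one maximum flow computation and $O(m)$ further operations either find a $(b+1)$-tree containing $K$ or show that no $b$-tree contains $K$.*

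*Proof.* Choose $d\in K$ and use (2) with $v=d$. Let $S$ be the set of ancestors of vertices of $K$, other than $d$. An integer assignment has $K\subset R(z)$ if and only if $c_z(w)\ge1$ for all $w\in S$. Apply Lemmas 3.2, 3.3 and 3.4(i). ∎

The degree guarantee in Theorem 3.5 is that of Fürer and Raghavachari (1994), whose local search takes $\tilde O(mn)$ time. Binary search on a uniform degree bound, with the maximum flow algorithm of Chen et al. (2022), gives the same guarantee in randomized $m^{1+o(1)}$ time.

## 4 Exact Optimization of Profits over the Relaxation

Lemma 3.4(ii) charges each uncovered vertex separately. The loss of profit behaves differently, since an uncovered vertex also disconnects its descendants, and the losses caused by nested vertices overlap. In this section we find penalties for which the two optimization problems nevertheless agree.

Fix $\beta$ and $p\ge0$, and define

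$$\operatorname{val}(v)=\max\{p(R(z)): z\text{ is an integer assignment on }D_v\}.$$

For an integer assignment $z$ on $D_v$, define

$$\operatorname{pen}(z)=\sum_{w\in U(z)}\operatorname{val}(w)=\sum_{w\in D_v-v}\operatorname{val}(w)\,(1-c_z(w))^+ .$$

**Lemma 4.1.** *The minimum of $\operatorname{pen}(z)$ over the integer assignments on $D_v$ equals $p(D_v)-\operatorname{val}(v)$. Every minimizer satisfies $p(R(z))=\operatorname{val}(v)$.*

*Proof.* Let $z$ be an integer assignment on $D_v$. For $w\in U(z)$, let $z^w$ be the assignment on $D_w$ obtained by keeping the links with tail in $D_w$. No link of positive value enters $D_w$, so $c_{z^w}(u)=c_z(u)$ for all $u\in D_w-w$. Hence $U(z^w)=U(z)\cap(D_w-w)$.

Group the vertices of $D_v$ according to their nearest ancestor in $U(z)\cup\{v\}$. The groups are $R(z)$ and the sets $R(z^w)$ for $w\in U(z)$. Therefore

$$p(D_v)-\operatorname{val}(v)\ \le\ p(D_v)-p(R(z))\ =\sum_{w\in U(z)}p(R(z^w))\ \le\ \operatorname{pen}(z).\tag{4}$$

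We show by induction on $|D_v|$ that the lower bound in (4) is attained. Take $z$ with $p(R(z))=\operatorname{val}(v)$. Let $w_1,\dots,w_s$ be the vertices of $U(z)$ that have no proper ancestor in $U(z)$, where possibly $s=0$. The sets $D_{w_i}$ partition $D_v-R(z)$. By induction, each $D_{w_i}$ has an integer assignment $Z^{i}$ of penalty $p(D_{w_i})-\operatorname{val}(w_i)$.

Obtain $z'$ from $z$ by using $Z^i$ on the links with tail in $D_{w_i}$, for every $i$. If $u\in R(z)\cup\{w_1,\dots,w_s\}$, then all the proper ancestors of $u$ in $D_v$ belong to $R(z)$, so $c_{z'}(u)=c_z(u)$. In particular, each $w_i$ remains uncovered. The uncovered vertices strictly below $w_i$ are then exactly those of $Z^i$. It follows that

$$\operatorname{pen}(z')=\sum_i\big(\operatorname{val}(w_i)+\operatorname{pen}(Z^i)\big)=\sum_i p(D_{w_i})=p(D_v)-\operatorname{val}(v).$$

Finally, equality holds throughout (4) for every minimizer, which gives the second statement. ∎

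The penalties used on $D_v$ involve only proper descendants of $v$. They can therefore be computed from the leaves upwards.

**Theorem 4.2.** *Let $G$ be an undirected graph with integer degree bounds $b_v\geq1$ and nonnegative vertex profits. In strongly polynomial time one can find:*

*(i) for a given vertex $d$, a $(b+1)$-tree containing $d$ whose profit is at least that of every $b$-tree containing $d$;*

*(ii) a $(b+1)$-tree whose profit is at least that of every $b$-tree.*

*Each algorithm solves at most $2n$ minimum-cost flow problems on networks with $O(n)$ nodes and $O(m)$ arcs.*

*Proof.* For (i), use (2) with $v=d$, and process children before their parents. At each vertex $w$, apply Lemma 3.4(ii) on $D_w$ with the known penalties $a_u=\operatorname{val}(u)$. By Lemma 4.1, the resulting assignment $Z^w$ satisfies $p(R(Z^w))=\operatorname{val}(w)$.

By Lemma 3.2 and $p\ge0$, every $b$-tree containing $d$ has profit at most $\operatorname{val}(d)$. Lemma 3.3 turns $Z^d$ into a $(b+1)$-tree containing $R(Z^d)$. Again because $p\ge0$, its profit is at least $\operatorname{val}(d)$.

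For (ii), choose $d$ arbitrarily and compute all the values $\operatorname{val}(w)$ for $\beta=b-1$. Then, for each $v$, solve one more flow problem on $D_v$ with $\beta_v$ raised to $b_v$. The values of the proper descendants of $v$ do not depend on $\beta_v$. As in (i), we get a $(b+1)$-tree at least as profitable as every $b$-tree $T$ with $v\in V(T)\subset D_v$. Return the best of these $n$ trees.

Every $b$-tree $T$ is covered by one of these cases. Indeed, let $v$ be a vertex of $T$ of least depth. Every edge leaving $D_v$ ends at a proper ancestor of $v$, so $V(T)\subset D_v$.

Every penalty is the profit of a vertex set, so the encoding lengths remain polynomial. The running time follows from the strongly polynomial bound for minimum-cost flow. ∎

**Corollary 4.3.** *Let $K\subset V$ and $2\le k\le|K|$. Let $B^*$ be the least maximum degree of a tree containing at least $k$ vertices of $K$. Such a tree of maximum degree at most $B^*+1$ can be found in deterministic polynomial time.*

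*Proof.* Give profit one to the vertices of $K$ and zero to the others. Apply Theorem 4.2(ii) with the uniform bounds $B=1,2,\dots$, and stop when the profit is at least $k$. This happens for some $B\le B^*$. ∎

The additive one cannot be removed unless P = NP, since the case $k=n$ and $B^*=2$ is the Hamiltonian path problem. Nor can it be traded for a constant factor in the profit. With $b=2$ and $p=1$, the problem without degree violation is the longest path problem, which has no constant-factor approximation unless P = NP (Karger et al., 1997).

## 5 Rounding the Subcycle Closure Polytope

We now compare the algorithm with fractional solutions. The first step is to show that it solves a linear program of size $O(m)$ exactly.

### 5.1 A Compact Linear Program

Let $P^G_\beta$ be the polytope of the vectors $(y,z)\in\mathbb R^V_+\times\mathbb R_+^L$ such that

$$\begin{aligned}
y_d&=1,\\
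y_w&\le y_{\pi(w)}&&(w\ne d),\\
z(L^+(u))&=\beta_u\,y_u&&(u\in V),\\
c_z(w)&\ge y_w&&(w\neq d).
\end{aligned}$$

It depends on the chosen depth-first search tree. Every integer assignment $z$ on $V$ has an *associated point* in $P^G_\beta$. Its vertex part is the characteristic vector of $R(z)$, and its link part keeps the links with tail in $R(z)$. The last constraints hold because all the ancestors of a reached vertex are reached.

**Theorem 5.1.** *For every $p\ge0$, the maximum of $\sum_v p_vy_v$ over $P^G_\beta$ equals $\operatorname{val}(d)$.*

*Proof.* The associated point of an optimal assignment has value $\operatorname{val}(d)$.

Conversely, let $(y,z)\in P_\beta^G$. For $w\neq d$, put $\lambda_w=y_{\pi(w)}-y_w\ge0$, and let $Z^w$ be an integer assignment on $D_w$ of minimum penalty. Telescoping gives

$$\sum_{w\ne d:\ u\in D_w}\lambda_w=1-y_u\qquad(u\in V).\tag{5}$$

Hence $z^*=z+\sum_{w\ne d}\lambda_wZ^w$ is an assignment on $V$, possibly fractional.

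Fix $u\ne d$. The vector $z$ contributes at least $y_u$ to $c_{z^*}(u)$. Each proper ancestor $w\neq d$ of $u$ contributes at least $\lambda_w$, unless $u\in U(Z^w)$. Together with (5), this gives

$$(1-c_{z^*}(u))^+\le\lambda_u+\sum_{w\neq d:\ u\in U(Z^w)}\lambda_w .$$

Multiply by $\operatorname{val}(u)$ and sum over $u\neq d$. Lemmas 3.4(ii) and 4.1 yield

$$\begin{aligned}
p(V)-\operatorname{val}(d)&\le\sum_{u\ne d}\operatorname{val}(u)\,(1-c_{z^*}(u))^+\\
&\le\sum_{w\ne d}\lambda_w\big(\operatorname{val}(w)+\operatorname{pen}(Z^w)\big)\\
&=\sum_{w\ne d}\lambda_w\,p(D_w)=\sum_{u\in V}p_u(1-y_u),
\end{aligned}$$

where the last equality is (5). Thus $\sum_u p_uy_u\le\operatorname{val}(d)$. ∎

### 5.2 Trees of Degree Three

To pass from $P^G_{SEC}$ to this program, we give each descendant set the largest vertex value that it contains. Kobeaga et al. (2021) attach the same quantity to shrunk vertices and to the arcs of their rooted Gomory-Hu tree.

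**Theorem 5.2.** *Let $(y,x)\in P^G_{SEC}$ with $y_d=1$. Let $\mathcal T$ be the family of trees of the support graph that contain $d$ and have maximum degree at most three.*

*(i) For every $p\ge0$, some $T\in\mathcal T$ has profit at least $\sum_vp_vy_v$. It can be found in strongly polynomial time.*

*(ii) There is a probability distribution on $\mathcal T$ such that $\Pr[v\in V(T)]\ge y_v$ for all $v\in V$.*

*Proof.* By (1), the support graph $\bar G$ is connected. Take a depth-first search tree of $\bar G$ rooted at $d$, and let $\beta=1$. Define $\hat y_v=\max\{y_u:u\in D_v\}$. Then $\hat y_d=1$ and $\hat y_w\le\hat y_{\pi(w)}$.

Give the link corresponding to an edge $e$ the value $x_e/2$. The total value of these links with tail $u$ is at most $x(\delta(u))/2=y_u\le\hat y_u$. Use the loops to obtain a vector $z$ with $z(L^+(u))=\hat y_u$. By (1),

$$c_z(w)=\tfrac12\,x(\delta(D_w))\ge\hat y_w\qquad(w\neq d).\tag{6}$$

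So $(\hat y,z)\in P_\beta^{\bar G}$, and Theorem 5.1 gives $\operatorname{val}(d)\ge\sum_v p_vy_v$. Compute an optimal assignment as in Theorem 4.2 and apply Lemma 3.3. This proves (i).

Let $C$ be the set of vectors that are coordinatewise at most some convex combination of the characteristic vectors of the sets $V(T)$, $T\in\mathcal T$. This is a polyhedron. If $y\notin C$, there is a vector $p$ with $p\cdot y>\sup_{c\in C}p\cdot c$. Since $C$ is closed under decreasing coordinates, $p\ge0$. This contradicts (i), and (ii) follows. ∎

The proof uses only the connectivity of $\bar G$ and the at most $n-1$ inequalities (6). It does not require an exact separation algorithm.

**Corollary 5.3.** *Given $(y,x)\in P^G_A$ with $y_d=1$, in $O(m)$ arithmetic operations one can either find a violated SEC or certify that both conclusions of Theorem 5.2 hold for $(y,x)$.*

*Proof.* A component of $\bar G$ that does not contain $d$ violates (1). If $\bar G$ is connected, record $+x_e$ at the lower end of each edge $e$ and $-x_e$ at its upper end. The records in $D_w$ sum to $x(\delta(D_w))$. So one pass from the leaves evaluates both sides of all the inequalities (6). By Lemma 2.1, any violated inequality found in this way is an SEC. ∎

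Degree three is necessary in Theorem 5.2, even if a constant factor of the profit may be lost. The example below follows the recursive constructions of cubic graphs with short cycles (Bondy and Entringer, 1980).

**Proposition 5.4.** *For infinitely many $n$, there are a graph $G$ on $n$ vertices, a vertex $d$ and a point $(y,x)\in P^G_{SEC}$ with $y=1$, such that every path of $\bar G$ through $d$ has $O(\log^2n)$ vertices.*

*Proof.* To *expand* an edge $[u,v]$ of value one, delete it and add two triangles $a_1a_2a_3$ and $c_1c_2c_3$ with edge values $1/2$. Add also the edges $[u,a_1]$, $[c_1,v]$, $[a_2,c_2]$ and $[a_3,c_3]$, with value one. All weighted degrees remain equal to two.

Expansion also preserves the property that every cut has value at least two. The new edges support a unit flow from $u$ to $v$, so a cut that splits the old vertices has at least its former value. Any other cut has a side $Q$ consisting of new vertices. For $|Q|=1,\dots,6$, the largest value of $x(E(Q))$ is $0,1,3/2,3,4,5$, respectively. Hence $x(\delta(Q))=2|Q|-2x(E(Q))\ge2$.

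Start from a triangle on $d,u,v$ with all values one, and expand $[u,v]$. Then expand $[a_2,c_2]$ and $[a_3,c_3]$, and continue for $j$ generations in total. The result is a point of $P^G_{SEC}$ on $n=3+6(2^j-1)$ vertices.

Call the vertices created from one edge, over all generations, a *block*. A block is attached to the rest of the graph by two edges. A path with both ends outside a block either avoids it or crosses it from $a_1$ to $c_1$. A crossing changes triangle an odd number of times, so it uses exactly one of the two connections between the triangles. By induction, the path has at most $6j$ vertices in the block.

Now take a path starting at $d$. Its other end belongs to at most $j$ nested blocks. Each of them contributes its six triangle vertices and at most two crossed blocks. So the path has $O(j^2)$ vertices. A path through $d$ is the union of two such paths. ∎

## 6 Trees that Visit Groups of Vertices

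In problems such as the Generalized TSP, a solution must visit one vertex from each of several groups $K_1,\dots,K_q\subset V$. Garg, Konjevod and Ravi (2000) showed how to round such requirements when the input graph is a tree. We apply their sampling to the depth-first search tree, and use the links to control the degrees in $G$.

Use (2) with $v=d$. For every $j$, add to the constraints of $P_\beta^G$ a vector $f^j\in\mathbb R_+^V$, zero outside $K_j$, with

$$f^j(K_j)=1,\qquad f^j(D_v)\le y_v\quad(v\in V).\tag{7}$$

Suppose that a $b$-tree $T$ contains $d$ and meets all the groups. Then this system is feasible. Take the associated point of the assignment in Lemma 3.2, and let $f^j$ be the unit vector of a vertex of $V(T)\cap K_j$.

Given a solution, a *round* consists of independent coins, one for each $w\ne d$ with $y_w>0$. The coin of $w$ succeeds with probability $y_w/y_{\pi(w)}$. A vertex $u$ with $y_u>0$ is *sampled* if the coins of all its ancestors other than $d$ succeed. This happens with probability $y_u$. The next estimate is due to Garg et al., and we include a short proof.

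**Lemma 6.1.** *A round samples a vertex of $K_j$ with probability at least $1/(1+\ln n)$.*

*Proof.* Write $f=f^j$, and consider only vertices $u$ with $f_u>0$. Let $X$ be the sum of $f_u/y_u$ over those that are sampled, so that $\mathbb E X=1$. Two vertices $u,u'$ are both sampled with probability $y_uy_{u'}/y_{u\wedge u'}$, where $u\wedge u'$ is their lowest common ancestor. By (7),

$$\mathbb E X^2\le\sum_{u}f_u\sum_{u'}\frac{f_{u'}}{f(D_{u\wedge u'})}.$$

Fix $u$, and let $F_0\le\dots\le F_s=1$ be the values $f(D_v)$ along the tree path from $u$ to $d$. The inner sum equals $1+\sum_{i\ge1}(F_i-F_{i-1})/F_i$, which is at most $1+\ln(1/F_0)\le1+\ln(1/f_u)$. So $\mathbb EX^2\le1+\sum_uf_u\ln(1/f_u)\le1+\ln n$. Finally, $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

**Theorem 6.2.** *There is a randomized polynomial-time algorithm for undirected graphs with degree bounds $b\ge1$ and $q\ge2$ groups that does one of the following. Either it correctly reports that no $b$-tree meets every group, or, with probability at least $1/2$, it returns a tree $T$ that meets every group and satisfies $\deg_T(v)=O(b_v\log n\log q)$ for all $v$.*

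*Proof.* Try every root $d$. If none of the linear systems is feasible, the required $b$-tree does not exist. Otherwise, fix a root and a feasible solution.

*Raising the vertex values.* Going down from the root, replace $y_w$ by $\min\{y_{\pi(w)},c_z(w)\}$, and increase the loop at $w$ accordingly. No vertex value decreases, so all the constraints remain valid.

Call $w\ne d$ a *drop* if $y_w<y_{\pi(w)}$. Every drop satisfies $c_z(w)=y_w$. Deleting the tree edge above every drop splits the depth-first search tree into *classes*. The vector $y$ is constant on each class, and the top vertex of a class is a drop or the root.

*Making the classes independent.* For $w\ne d$, let $t$ be the top of the class of $\pi(w)$, and put $g_w=z(L^-(t)\cap L^-(w))$. This is zero if $t=d$. Obtain $\tilde z$ from $z$ by adding $g_w$ to the link $(\pi(w),w)$, for every $w\neq d$.

The children of a vertex $u$ have disjoint descendant sets. So their values $g_w$ sum to at most $c_z(t)\le y_t=y_u$, where $t$ is the top of the class of $u$. Thus

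$$\tilde z(L^+(u))\le(\beta_u+1)\,y_u.\tag{8}$$

Let $A_w$ be the set of links of $L^-(w)$ with tail in the class of $\pi(w)$. The other links of $L^-(w)$ have total $z$-value $g_w$. Moreover, $(\pi(w),w)$ is the only link of $L^-(w)$ whose value was raised. Hence

$$\tilde z(A_w)=c_z(w).\tag{9}$$

*Sampling.* Perform $\rho=\lceil(1+\ln n)\ln(8q)\rceil$ independent rounds. Let $S$ be the set of vertices sampled at least once, which is closed under taking ancestors. By Lemma 6.1, $S$ meets all the groups with probability at least $7/8$.

Define $z'$ as the sum of the following vectors. For every $u$ with $y_u>0$, take the restriction of $\tilde z$ to $L^+(u)$, divided by $y_u$. For every drop $w\in S$, take the restriction of $\tilde z$ to $A_w$, divided by $y_w$.

We have $c_{z'}(w)\ge1$ for all $w\in S-d$. If $w$ is a drop, this follows from (9) and the second kind of vector. Otherwise, all the tails of $A_w$ have value $y_w$, and the first kind contributes at least $c_z(w)/y_w\ge1$.

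*Bounding the degrees.* Fix $u$ with $y_u>0$. For a drop $w$ with $y_w>0$, put $\alpha_w=\tilde z(L^+(u)\cap A_w)/y_w$. By (9), $0\le\alpha_w\le1$. Let $\xi_{w,i}$ indicate that the coin of $w$ succeeds in round $i$. By (8),

$$z'(L^+(u))\le\beta_u+1+Y,\qquad Y=\sum_{i=1}^{\rho}\sum_w\alpha_w\,\xi_{w,i}.$$

The drops with $\alpha_w>0$ have their parents in the class of $u$. So their descendant sets, and therefore their sets $A_w$, are pairwise disjoint. It follows that

$$\mathbb EY=\rho\sum_w\frac{y_w}{y_u}\,\alpha_w\le\rho\,\frac{\tilde z(L^+(u))}{y_u}\le\rho\,(\beta_u+1).$$

The variable $Y$ is a sum of independent terms in $[0,1]$. The Chernoff bound gives $\Pr[Y\ge s]\le2^{-s}$ whenever $s\ge6\,\mathbb EY$. For $s=6\rho(\beta_u+1)\ge6\log_2n$, this probability is at most $n^{-6}$.

Thus, with probability at least $7/8-n^{-5}>1/2$, the set $S$ meets all the groups and $z'(L^+(u))\le\beta'_u:=7\rho(\beta_u+1)$ for all $u$. Complete $z'$ with loops to an assignment for $\beta'$. Lemma 3.4(i) gives an integer assignment whose reached set contains $S$. Lemma 3.3 turns it into a tree with degrees at most $\beta'_u+2=O(b_u\log n\log q)$. ∎

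## 7 Conclusions and Future Work

The additive-one degree guarantee for undirected graphs survives when the visited vertices are chosen according to nonnegative profits. It settles the approximability of the two minimum-degree $k$-tree problems. For cycle problems with a depot, the vertex values of every point of the subcycle closure polytope are attained or exceeded by a mixture of trees of degree three. Paths may attain only a vanishing fraction of them.

The results do not control edge lengths, because Lemma 3.3 may use a parent edge whose value in $x$ is very small. In particular, they do not give an approximation ratio for the length-constrained Orienteering Problem. We leave the following strengthening of Theorem 5.2 open.

**Conjecture 7.1.** *The distribution in Theorem 5.2(ii) can be chosen so that, in addition, $\Pr[e\in E(T)]\le x_e$ for every edge $e$.*

For $y=1$ this follows from Singh and Lau (2015). Without the degree bound it follows from Bang-Jensen et al. (1995). A second direction is computational. We have run no experiments, and it remains to be seen how often the linear-time test of Corollary 5.3 finds violated SECs inside a Branch-and-Cut algorithm.

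## References

Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. (1993). *Network Flows*. Prentice Hall.

Bang-Jensen, J., Frank, A., and Jackson, B. (1995). Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8.

Bondy, J. A., and Entringer, R. C. (1980). Longest cycles in 2-connected graphs with prescribed maximum degree. *Canadian Journal of Mathematics*, 32.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.

Dinitz, M., Kortsarz, G., and Li, S. (2024). Degrees and network design: new problems and approximations. *APPROX*.

Fürer, M., and Raghavachari, B. (1994). Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms*, 17.

Garg, N., Konjevod, G., and Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37.

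Goemans, M. X. (2006). Minimum bounded degree spanning trees. *FOCS*.

Guo, X., Kortsarz, G., Laekhanukit, B., Li, S., Vaz, D., and Xian, J. (2022). On approximating degree-bounded network design problems. *Algorithmica*, 84.

Karger, D., Motwani, R., and Ramkumar, G. D. S. (1997). On approximating the longest path in a graph. *Algorithmica*, 18.

Khandekar, R., Kortsarz, G., and Nutov, Z. (2013). On some network design problems with degree constraints. *Journal of Computer and System Sciences*, 79.

Khuller, S., and Thurimella, R. (1993). Approximation algorithms for graph augmentation. *Journal of Algorithms*, 14.

Khuller, S., and Vishkin, U. (1994). Biconnectivity approximations and graph carvings. *Journal of the ACM*, 41.

Kobeaga, G., Merino, M., and Lozano, J. A. (2021). On solving cycle problems with Branch-and-Cut: extending shrinking and exact subcycle elimination separation algorithms. arXiv:2004.14574.

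Kortsarz, G., and Nutov, Z. (2019). Bounded degree group Steiner tree problems. arXiv:1910.12848.

Lau, L. C., and Singh, M. (2013). Additive approximation for bounded degree survivable network design. *SIAM Journal on Computing*, 42.

Lee, J., Kwak, J., and An, H.-C. (2026). Improved algorithms for bounded-degree (subset) traveling salesman problems. arXiv:2606.31907.

Orlin, J. B. (1993). A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41.

Post, I., and Swamy, C. (2015). Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. *SODA*.

Singh, M., and Lau, L. C. (2015). Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 62.

## Appendix A. Pseudocode of the Algorithm of Theorem 4.2(i)

**Input:** a connected undirected graph $G$, a vertex $d$, degree bounds $b\ge1$ and profits $p\ge0$.

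**Output:** a $(b+1)$-tree containing $d$, at least as profitable as every $b$-tree containing $d$.

1. Compute a depth-first search tree rooted at $d$, and its links.
2. Set $\beta_d\leftarrow b_d$, and $\beta_u\leftarrow b_u-1$ for $u\ne d$.
3. For each vertex $v$, children before parents:
   - Use Lemma 3.4(ii) to find an integer assignment $Z^v$ on $D_v$ that minimizes $\sum_{w\in U(Z^v)}\operatorname{val}(w)$.
   - Set $\operatorname{val}(v)\leftarrow p(R(Z^v))$.
4. Form the digraph of the links with positive value in $Z^d$ and the arcs $(u,\pi(u))$ for $u\neq d$.
5. Return the tree underlying a search arborescence of this digraph from $d$.
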